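# An $\Omega(n^{2.06})$ Lower Bound for Distance Matrix Multiplication by Tests on at Most Five Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for distance matrix multiplication (DMM) of real matrices by decision trees in which each test is the sign of a polynomial in at most five input entries. This model includes the algorithms that sort differences of entries and then work with their ranks. We show that $(n,n)$-DMM needs $\Omega(n^{2+21/332})$ tests, even with randomization, although $O(n^2\log^2 n)$ tests on eight entries are known to suffice. In the same model, $1/2$ is the largest exponent of the inner dimension for which quadratically many tests suffice, and Fredman's $O(n^{5/2})$ bound is optimal for $n$ rows and $n$ columns with $n$ finite entries each, if the inner dimension may be $n^{3/2}$. As an application, listing the $k$ smallest sums at every position of an $(n,n)$ product takes $\Theta(kn^2)$ such tests for $\sqrt n\le k\le n$.

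## 1 Introduction

This paper studies the number of tests needed for distance matrix multiplication (DMM), or min-plus multiplication, which is the central step in many algorithms for the all-pairs shortest path (APSP) problem. The entries are real numbers. Our model is the decision tree in which each test asks for the sign of a polynomial, of any degree, in at most five entries. We call such a tree *5-variate*. All other computation, including the construction and use of tables, is free.

Fredman [8] observed that
$$a_{ir}+b_{rj}\le a_{is}+b_{sj}\iff a_{ir}-a_{is}\le b_{sj}-b_{rj},\tag{1}$$
and showed by sorting these differences that $O(n^{5/2})$ tests suffice for $(n,n)$-DMM. Takaoka [15] combined the ranks of the differences with a packed tournament to obtain $O(n^3\log\log n/\log n)$ time, and Williams [16] reached $n^3/2^{\Omega(\sqrt{\log n})}$. Alman and Vassilevska Williams [2] recently obtained truly subcubic time. Equivalence (1) remains a standard way to handle real entries, for example in the reduction of [4] and the deterministic subcubic algorithm of [6]. A comparison of two differences involves four entries, so it is a test in our model.

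With tests on eight entries, $O(n^2\log^2 n)$ tests suffice. This follows by applying Corollary 1.9 of Kane, Lovett and Moran [11] to the linear forms in (1). Cubic lower bounds are known for straight-line $(\min,+)$ programs [13] and for algorithms that only compare lengths of paths [12], but those models forbid Fredman's method. Counting the possible answers cannot give more than order $n^2\log n$. To our knowledge, no bound $n^{2+\Omega(1)}$ was known for decision trees that may compare differences.

We prove the following for 5-variate trees. The lower bounds also hold for randomized trees with bounded error.

1. $(n,n)$-DMM needs $\Omega(n^{2+21/332})$ tests, where $21/332>0.063$. Hence no tables or fast matrix products can give near-quadratic time to an algorithm that inspects its real input only by comparing differences.
2. Multiplying an $(m,l)$-matrix by an $(l,m)$-matrix needs $\Omega(l^{2-\epsilon}m)$ tests when $2\le l\le\sqrt m$, and $\Omega(m^{2+\delta})$ tests when $l\ge m^{1/2+\epsilon}$. Here $\epsilon>0$ is any constant and $\delta>0$ depends on it.
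3. Suppose that each of $n$ rows and $n$ columns has at most $d$ finite entries, where $16\sqrt n\le d\le n$, and that the inner dimension is unrestricted. Then the worst-case complexity is $\Theta(n^{3/2}d)$.
4. The $k$-distance matrix multiplication of [15] has complexity $\Theta(kn^2)$ for $\sqrt n\le k\le n$.

The second result concerns the two main choices in [15], which are to spend $O(l^2m)$ on merging for each rectangular product and to take $l$ near $\sqrt m$. Neither exponent can be improved in this model.

Our adversary perturbs an input with many ties, as in the lower bounds of Fredman [9] for sorting $X+Y$ and of Erickson [5] and Ailon and Chazelle [1] for linear degeneracy testing. The difficulty in DMM is that the ties must occur at the minimum, and no ties may occur among the differences within one matrix. We obtain such ties from the determinant on a finite plane. We then compress the inner dimension by using dense graphs made of induced matchings, of the kind constructed by Alon, Moitra and Sudakov [3].

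Section 2 defines the model and reviews the upper bound. Section 3 turns ties into a lower bound. Section 4 builds matrices from matchings, and Section 5 builds the matchings. Section 6 derives the bounds for square and rectangular matrices. Section 7 treats sparse matrices, Section 8 treats the $k$ smallest sums, and Section 9 states what remains open.

## 2 Distance matrix multiplication by ranks

Let $A=[a_{ir}]$ be an $(m,l)$-matrix and $B=[b_{rj}]$ an $(l,m)$-matrix. Their distance product is given by
$$c_{ij}=\min_{r}\{a_{ir}+b_{rj}\}.$$
We call $(i,j)$ a *position* and $r$ an *inner index*.

Some entries may be *absent*, that is, equal to $+\infty$. The other entries are *present*. Their locations form the *pattern*, which is known to the algorithm. Unless we say otherwise, all entries are present. A triple $(i,r,j)$ and its sum are present if $a_{ir}$ and $b_{rj}$ are both present. A *witness* at $(i,j)$ is an inner index whose sum is present and minimum. The task is to output a witness at every position that has one.

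A decision tree is a finite tree that branches on the signs $-,0,+$ of real polynomials in the present entries and has outputs at its leaves. A randomized tree is a distribution on finitely many trees that gives a correct output with probability at least $2/3$ on every input. Its cost is the expected number of tests on a worst input. Let $R(m,l)$ be the infimum of the costs of randomized 5-variate trees when all entries are present. Our upper bounds use deterministic trees with linear tests on four entries. Logarithms are to base 2.

Fredman [9] proved that $N$ items whose order is known to lie in a set $\Pi$ can be sorted with $2N+\log|\Pi|$ comparisons. Also, $N^2$ linear forms in $v$ variables have at most $(2eN^2)^v$ sign patterns [11, Lemma 2.1]. It follows that lists of total length $N$, whose items are linear forms in $v$ variables, can all be sorted with
$$2N+O(v\log N)\tag{2}$$
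comparisons, each within one list. To see this, break ties by a fixed rule, and order items of different lists by their list numbers at no cost.

The next lemma is Fredman's method [8]. The random grouping is as in the treatment of sparse graphs in [10].

**LEMMA 1** *Suppose every row of $A$ and every column of $B$ has at most $d\le m$ present entries. For any integer $g\ge1$, the inner indices can be divided into $g$ groups so that $O(md^2/g+md\log m)$ tests determine the order of the present sums within each group at every position. Hence witnesses can be found with $O(md^2+md\log m)$ tests, and with $O(m^{3/2}d)$ tests if $d\ge\sqrt m$.*

*Proof.* For each pair $r<s$ in one group, form the list of all differences $a_{ir}-a_{is}$ and $b_{sj}-b_{rj}$ of present entries. Under a random grouping, the expected total length is at most $2m\binom d2/g\le md^2/g$. Fix a grouping that meets this bound. Sort the lists by (2), putting differences from $A$ first in ties. By (1) this orders the sums in each group, with ties resolved in favour of the smaller index.

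Comparing the group minima costs at most $(g-1)m^2$ further tests. Take $g=1$ or $g=\lceil d/\sqrt m\rceil$. ∎

## 3 Lower bounds from ties

Call a pair $(A,B)$ *separated* if, for $i\ne i'$, $j\ne j'$ and $r\ne s$, each of
$$a_{ir}-a_{is}-a_{i'r}+a_{i's},\qquad b_{rj}-b_{sj}-b_{rj'}+b_{sj'}\tag{3}$$
is non-zero whenever its four entries are present. The *excess* of the pair is the sum, over all positions that have a witness, of the number of witnesses minus one.

**EXAMPLE 1** *Let $l=2$, $a_{i1}=b_{1j}=0$, $a_{i2}=i$ and $b_{2j}=-j$. The pair is separated. There are two witnesses exactly when $i=j$, so the excess is $m$. This is the usual hard case for merging two sorted lists.*

We show that the ties of a separated pair can be broken so that each needs a test of its own.

**LEMMA 2** *Let $(A^0,B^0)$ be separated, and let $\mathcal P$ be a finite set of non-zero polynomials, each in at most five present entries. There are an input $X$ and an input $X^\tau$ for every present triple $\tau$, all with the pattern of $(A^0,B^0)$ and with present entries in $(0,1)$, that have the following properties.*

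*(a) In each of these inputs, the present sums at any one position are distinct. In $X$ they are ordered as in $(A^0,B^0)$, with ties resolved in favour of the smaller index. The same holds in $X^{(i,r,j)}$, except that at $(i,j)$ the index $r$ comes first among those with which it was tied.*

*(b) Every $f\in\mathcal P$ is non-zero at $X$, and its sign at $X^\tau$ differs from its sign at $X$ for at most one $\tau$. There is no such $\tau$ if $f$ involves only $A$ or only $B$.*

*Proof.* Consider the inputs
$$a_{ir}=\lambda a^0_{ir}+\alpha_i+\gamma_r,\qquad b_{rj}=\lambda b^0_{rj}+\beta_j-\gamma_r,\tag{4}$$
with real parameters $\lambda,\alpha_i,\beta_j,\gamma_r$. For $\lambda>0$, they have the same order and the same ties as $(A^0,B^0)$ at every position.

Regard the present entries as the edges of a simple bipartite graph. One side consists of the inner indices, and the other consists of the rows of $A$ and the columns of $B$. Let $S$ be the set of edges that occur in some fixed $f\in\mathcal P$. Since $|S|\le5$, every cycle in $S$ has length four. Two distinct 4-cycles of a simple bipartite graph share at most two edges, so $S$ has at most one cycle.

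If $S$ is a forest, then (4) can give its edges arbitrary values, for any fixed $\lambda$. We root each component and choose the parameter at each vertex so as to set the edge to its parent.

Otherwise let $\phi$ be the linear form of the cycle. It is one of the forms (3), or
$$\phi=(a_{ir}+b_{rj})-(a_{is}+b_{sj}),\qquad r>s.\tag{5}$$
On the inputs (4) we have $\phi=\lambda\phi(A^0,B^0)$. Deleting one edge of the cycle leaves a forest, whose values we can again prescribe. Thus, if $\phi(A^0,B^0)\ne0$, the edges of $S$ take arbitrary values. If $\phi(A^0,B^0)=0$, they take exactly the values on the hyperplane $\phi=0$.

Call $f$ *critical* in this last case. By separation, $\phi$ is then of the form (5), with $r$ and $s$ tied at $(i,j)$. Write $f=\phi^ef_0$, where $e\ge0$ and $\phi$ does not divide $f_0$. Then $f_0$ does not vanish identically on the hyperplane. For non-critical $f$, put $f_0=f$.

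Every $f_0$ is now a non-zero polynomial in the parameters of (4). The parameters for which $\lambda>0$ and all present entries lie in $(0,1)$ form an open set. It is non-empty, since we may take $\alpha_i=\beta_j=1/2$, $\gamma_r=0$ and $\lambda$ small. So it contains a point at which every $f_0$ is non-zero. Let $Y$ be the corresponding input.

Obtain $X$ from $Y$ by adding $\varepsilon3^r$ to every present $a_{ir}$ and every present $b_{rj}$. Obtain $X^{(i,r,j)}$ from $X$ by restoring the two entries $a_{ir}$ and $b_{rj}$ to their values in $Y$. Choose $\varepsilon>0$ so small that in all these inputs the entries stay in $(0,1)$, strict inequalities between sums persist, and every $f_0$ keeps its sign.

In $X^\tau$, the sum of $\tau$ has its value in $Y$. Every other present sum in $X^\tau$, and every present sum in $X$, exceeds its value in $Y$ by $\varepsilon3^s$ or $2\varepsilon3^s$, where $s$ is its inner index. Since $2\cdot3^s<3^{s+1}$, this proves (a).

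By (a), the form (5) of a critical $f$ is positive at $X$ and at every $X^\tau$ with $\tau\ne(i,r,j)$. A non-critical $f$ never changes sign, and a polynomial involving only one matrix is not critical. This proves (b). ∎

**LEMMA 3** *If a separated pair has excess $N$, then every randomized 5-variate tree for its pattern, or for any pattern containing it, has cost at least $N/3$.*

*Proof.* Set all additional entries to 3. A sum through such an entry is larger than any sum of two numbers in $(0,1)$. Apply Lemma 2 to the test polynomials that remain non-zero after this substitution, taken from all trees in the distribution.

By (a), there are $N$ triples $\tau$ such that $X$ and $X^\tau$ have no correct output in common. They are the triples $(i,r,j)$ in which $r$ is a witness of the original pair at $(i,j)$ other than the smallest.

We finish with the block sensitivity argument of [14]. For each such $\tau$, the random tree is correct on both $X$ and $X^\tau$ with probability at least $1/3$. In that event some test on the path of $X$ distinguishes the two inputs. By (b), a test does this for at most one $\tau$. So the expected length of the path of $X$ is at least $N/3$. ∎

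By the last part of (b), the bound holds even if all tests within $A$ or within $B$ are free. In particular, the presort of [15] may be free.

The bound also holds for deterministic trees that output the values $c_{ij}$ as polynomials in the entries. Indeed, a whole neighbourhood of $X$ reaches one leaf. The polynomial given there for $c_{ij}$ must therefore be the sum of the witness in $X$, which is wrong at the relevant $X^\tau$.

## 4 How to construct matrices with many ties

Let $U$ be a set of $q$ elements. A *matching* is a subset of $U\times U$ whose pairs have distinct first components and distinct second components. If $(u,v)$ and $(u',v')$ are distinct pairs of one matching, we call $(u,v')$ a *cross pair*.

A *system* on $U$ is a family of $t$ pairwise disjoint matchings whose union $E$ is disjoint from the set $F$ of all their cross pairs. In other words, each matching is induced in the bipartite graph $E$. We want $E$ large, $F$ small and $t$ small.

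**EXAMPLE 2** *The $q^2$ matchings of size one form a system with $E=U\times U$ and $F=\emptyset$. The matchings $\{(u,v),(v,u)\}$ with $u\ne v$ form a system with $t=\binom q2$ and $|E|=q^2-q$, in which $F$ is the diagonal.*

**LEMMA 4** *Take a system on $q$ elements, a prime $p\ge q$, and a positive integer $K\le p$ with $K|F|\le p^2/2$. For every $m\ge p^2$ there is a separated pair of sizes $(m,Kt)$ and $(Kt,m)$ with excess at least*
$$\lfloor m/p^2\rfloor\,\bigl(K|E|p^2/4-p^4\bigr).$$
*Every row of $A$ and every column of $B$ has at most $Kq$ present entries.*

*Proof.* Identify $U$ with a subset of $\mathbb F_p$, and choose $K$ elements of $\mathbb F_p$, called *slopes*. For a slope $\kappa$ and a point $x=(x_1,x_2)\in\mathbb F_p^2$, put $\pi_\kappa(x)=x_2-\kappa x_1$. A point is determined by its images under any two of these maps. For $z\in\mathbb F_p$, let $\langle z\rangle$ be its representative in $\{0,\dots,p-1\}$.

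The rows of $A$ are indexed by pairs $(c,x)$, where $c\in\{1,\dots,\lfloor m/p^2\rfloor\}$ numbers a copy of the plane and $x$ is a point. The columns of $B$ are indexed in the same way. Any remaining rows and columns have no present entries. The inner indices are the pairs $r=(\kappa,M)$ of a slope and a matching.

A *cell* is a tuple $e=(c,\kappa,u,v)$ with $(u,v)\in E$. It belongs to exactly one inner index, namely $r=(\kappa,M)$ with $(u,v)\in M$. Choose real numbers $w_e$ that, together with 1, are linearly independent over the rationals. Let $\sigma\in\{1,-1\}$ be a sign to be chosen later. For each cell $e$ and its inner index $r$, define
$$\begin{aligned}
a_{(c,x),r}&=\sigma\langle x_1v\rangle+w_e&&\text{for all $x$ with }\pi_\kappa(x)=u,\\
b_{r,(c,y)}&=\sigma\langle-uy_1\rangle-w_e&&\text{for all $y$ with }\pi_\kappa(y)=v.
\end{aligned}\tag{6}$$
No entry is defined twice, because $M$ is a matching. All other entries are absent. Each row or column receives at most $q$ entries from each slope.

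*Separation.* Suppose the first form in (3) vanishes for distinct rows $(c,x),(c',x')$ and distinct inner indices $r,s$. The numbers $w_e$ must cancel. No cell belongs to both $r$ and $s$. So the two entries at $r$ come from one cell $(c,\kappa,u,v)$, and the two at $s$ come from another cell $(c,\kappa',u',v')$. In particular $c=c'$ and $x\ne x'$.

The two points have equal images under $\pi_\kappa$ and under $\pi_{\kappa'}$. Hence $x_1\ne x_1'$, $\kappa=\kappa'$ and $u=u'$. As the cells differ, $v\ne v'$. The form is then an integer congruent to $\sigma(x_1-x_1')(v-v')\ne0$ modulo $p$, a contradiction.

For $B$, the same argument gives $y_1\ne y_1'$, $v=v'$ and $u\ne u'$. The residue is then $-\sigma(y_1-y_1')(u-u')\ne0$.

*Excess.* Fix a copy $c$ and omit it from the notation. Call a position $(x,y)$ *clean* if $(\pi_\kappa(x),\pi_\kappa(y))\notin F$ for every slope $\kappa$. Let $\nu(x,y)$ be the number of slopes for which this pair lies in $E$.

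Suppose that $(x,y)$ is clean and that its sum at $(\kappa,M)$ is present. Then $M$ contains a pair with first component $u=\pi_\kappa(x)$ and a pair with second component $v=\pi_\kappa(y)$. These must be the same pair, since otherwise $(u,v)\in F$. Thus exactly $\nu(x,y)$ sums are present, and each has the form $\sigma(\langle x_1v\rangle+\langle-uy_1\rangle)$. Now in $\mathbb F_p$ we have
$$x_1v-uy_1=x_1(y_2-\kappa y_1)-(x_2-\kappa x_1)y_1=x_1y_2-x_2y_1,$$
which does not depend on $\kappa$. The integers $\langle x_1v\rangle+\langle-uy_1\rangle$ lie between $0$ and $2p-2$, so they take at most two values. Each of the $\nu(x,y)$ indices is therefore a witness for at least one choice of $\sigma$. The contributions of this position to the two excesses add up to at least $\nu(x,y)-2$.

Finally fix a slope $\kappa$ and a pair $(u,v)\in E$. There are $p^2$ positions with $\pi_\kappa(x)=u$ and $\pi_\kappa(y)=v$. The slope $\kappa$ makes none of them unclean, because $E\cap F=\emptyset$. Each other slope maps exactly one of them to each element of $F$. So at least $p^2-K|F|\ge p^2/2$ of them are clean, and
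$$\sum_{(x,y)\text{ clean}}\bigl(\nu(x,y)-2\bigr)\ge K|E|p^2/2-2p^4.$$
Sum over the copies and take the better sign. ∎

**LEMMA 5** *Suppose a system has $|E|\ge q^2/8$, and let $K$ be an integer with $256\le K\le q$ and $K|F|\le q^2/2$. If $m\ge4q^2$ and $l\ge Kt$, then $R(m,l)\ge Kq^2m/1536$.*

*Proof.* Choose a prime $p$ with $q\le p\le2q$. Then $|E|\ge p^2/32$, and the excess in Lemma 4 is at least
$$\frac m{2p^2}\,p^4\Bigl(\frac K{128}-1\Bigr)\ge\frac{Kq^2m}{512}.$$
Append inner indices with absent entries until there are $l$, and apply Lemma 3. ∎

## 5 How to construct the matchings

We use two systems. The first has almost as few matchings as possible. It is the first construction of Alon, Moitra and Sudakov [3], and we include a short proof of the form we need.

**LEMMA 6** ([3]) *For every $\eta>0$ there are an integer $Q\ge2$ and a number $\xi\in(0,1)$ with the following property. For every sufficiently large power $q$ of $Q$, there is a system on $q$ elements with $t\le q^{1+\eta}$, $|E|\ge q^2/2$ and $|F|\le q^{2-\xi}$.*

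*Proof.* Choose $Q$ with $Q^\eta\ge24$. Let $U=\{1,\dots,Q\}^D$ and $q=Q^D$. Let $\mu$ be the mean of $\|u-v\|^2$ over $U\times U$, in the Euclidean norm. Let $E$ consist of the pairs for which $\|u-v\|^2$ is within $D$ of $\mu$. By Hoeffding's inequality, at most $2q^2e^{-2D/Q^4}$ pairs lie outside $E$. For large $D$ this is at most $q^{2-\xi}\le q^2/2$, where $\xi=1/(Q^4\ln Q)$.

An integer vector $z$ with $\|z\|^2\le2D$ has $\|z\|_1\le2D$. The number of such vectors is thus at most $2^{2D}\sum_{z\in\mathbb Z^D}2^{-\|z\|_1}=12^D$. So we can colour $U$ greedily with $12^D$ colours in such a way that distinct points of one colour have squared distance greater than $2D$.

Classify the pairs $(u,v)\in E$ by the vector $u+v$ and the colour of $u$. Each class is a matching, and there are at most $(24Q)^D\le q^{1+\eta}$ classes. For distinct pairs $(u,v),(u',v')$ in one class, the parallelogram law gives
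$$\|u-v'\|^2=\tfrac12\|u-v\|^2+\tfrac12\|u'-v'\|^2-\|u-u'\|^2<\mu-D.$$
Hence every cross pair lies outside $E$. ∎

The second system gives a better exponent for square matrices. The idea of generating matchings from a binary linear code, so that cross pairs are close in Hamming distance, comes from the second construction of [3]. We reduce the number of vertices by working inside the code and then passing to a linear image.

**LEMMA 7** *For every sufficiently large integer $h$, there is a system on $q=2^{166h+2}$ elements with*
$$t\le q^2/2^{21h},\qquad |E|\ge q^2/8,\qquad |F|\le q^2/2^{21h+2}.$$

*Proof.* For the binary entropy function $H$ we have
$$250H(9/25)=235.67\ldots,\quad 250H(7/25)=213.86\ldots,\quad 90H(2/9)=68.77\ldots.$$
The usual entropy estimates give, for large $h$,
$$\binom{250h}{90h}\ge2^{235.6h},\qquad\sum_{i\le70h}\binom{250h}i\le2^{213.9h},\qquad\sum_{i\le20h}\binom{90h}i\le2^{68.8h}.\tag{7}$$

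Let $C$ be the kernel of a uniformly random linear map from $\mathbb F_2^{250h}$ to $\mathbb F_2^{69h}$. Each non-zero word belongs to $C$ with probability $2^{-69h}$, and these events are pairwise independent. Call a word of $C$ *heavy* if its weight is $90h$, and *light* if its weight is at most $70h$. A heavy word is *spoiled* if its support contains the support of a non-zero word of $C$ of weight at most $20h$.

By (7), the expected number $\mu$ of heavy words is at least $2^{166.6h}$. The expected number of spoiled words is at most $2^{-0.2h}\mu$, and that of light words is at most $1+2^{144.9h}$. Apply Chebyshev's inequality to the first count and Markov's inequality to the other two. With probability tending to 1, there are at least $\mu/2$ heavy words, at most $\mu/4$ spoiled words and at most $2^{145h}$ light words.

Fix such a code. Let $G$ be a set of exactly $2^{166h}$ unspoiled heavy words, and let $L$ be the set of light words.

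For $c\in G$, the words of $C$ supported within the support of $c$ form a space of dimension at least $90h-69h=21h$. Let $W_c$ be a subspace of it of dimension exactly $21h$. A non-zero $z\in W_c$ has weight greater than $20h$, so $c+z$ has weight less than $70h$. Thus
$$c+z\in L\quad\text{for every non-zero }z\in W_c.\tag{8}$$

Next let $\psi$ be a uniformly random linear map from $\mathbb F_2^{250h}$ to $U=\mathbb F_2^{166h+2}$. Call $c\in G$ *isolated* if no other word of $G\cup L$ has the same image. A given $c$ fails to be isolated with probability at most $(|G|+|L|)/q\le1/2$. Fix a map $\psi$ for which at least $|G|/2=q/8$ words are isolated. By (8), $\psi$ is injective on $W_c$ whenever $c$ is isolated.

For each isolated $c$ and each coset $Z$ of $\psi(W_c)$ in $U$, take the matching
$$\{(u,\;u+\psi(c)):u\in Z\}.$$
These matchings are disjoint, since the images $\psi(c)$ are distinct. Their union has at least $q\cdot q/8$ pairs. Each has $2^{21h}$ pairs, which gives the bound on $t$.

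By (8), the two components of any cross pair add up to an element of $\psi(L)$. Hence $|F|\le q\cdot2^{145h}=q^2/2^{21h+2}$. No isolated word has its image in $\psi(L)$, so $E\cap F=\emptyset$. ∎

## 6 Analysis of the number of tests

**THEOREM 1** *Every randomized 5-variate tree for the distance product of two real $(n,n)$-matrices has cost $\Omega(n^{2+21/332})$.*

*Proof.* Take the system of Lemma 7 with the largest $h$ for which $4q^2\le n$, and put $K=2^{21h}$. Then $q^2=\Theta(n)$ and $K=\Theta(n^{21/332})$. For large $n$ we have $256\le K\le q$, $K|F|\le q^2/4$ and $Kt\le q^2\le n$. Lemma 5 gives $R(n,n)=\Omega(Kn^2)$. ∎

The hard inputs have positive entries. So the same bound holds for 5-variate trees that output all shortest paths in a graph of three layers, with $n$ vertices in each and positive real edge costs.

**THEOREM 2** *Fix $\epsilon>0$. Randomized 5-variate trees satisfy the following bounds, with constants depending on $\epsilon$.*

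*(a) If $2\le l\le\sqrt m$, then $R(m,l)=\Omega(l^{2-\epsilon}m)$ and $R(m,l)=O(l^2m+lm\log m)=O(m^2)$.*

*(b) There is a $\delta>0$ such that $R(m,l)=\Omega(m^{2+\delta})$ whenever $l\ge m^{1/2+\epsilon}$.*

*Proof.* (a) The upper bound is Lemma 1. For bounded $l$, the lower bound follows from Example 1 and Lemma 3. For large $l$, use Lemma 6 with $\eta=\epsilon/2$. Put $K=256$, and let $q$ be the largest power of $Q$ with $256q^{1+\eta}\le l$. Then $Kt\le l$ and $4q^2\le l^2\le m$. The other hypotheses of Lemma 5 hold because $q$ is large. Therefore
$$R(m,l)=\Omega(q^2m)=\Omega(l^{2/(1+\eta)}m)=\Omega(l^{2-\epsilon}m).$$

(b) Use Lemma 6 with $\eta=\epsilon$, and put $2\delta=\min\{\xi/2,\epsilon\}$. Let $q$ be the largest power of $Q$ with $4q^2\le m$, and let $K=\lfloor q^{2\delta}\rfloor$. For large $m$ we have
$$256\le K\le q,\qquad K|F|\le q^{2-\xi/2}\le q^2/2,\qquad Kt\le q^{1+2\epsilon}\le l.$$
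Lemma 5 gives $R(m,l)=\Omega(Kq^2m)=\Omega(m^{2+\delta})$. ∎

## 7 Generalization to sparse matrices

The bound of Lemma 1 depends on the number of present entries in a row or column, and not on the inner dimension. In this generality it is optimal up to a constant factor.

**THEOREM 3** *Let $16\sqrt n\le d\le n$. Consider patterns in which $A$ has $n$ rows and $B$ has $n$ columns, each with at most $d$ present entries. For the worst such pattern, the optimal cost of a 5-variate tree, deterministic or randomized, is $\Theta(n^{3/2}d)$. The lower bound is attained with inner dimension at most $d\sqrt n$.*

*Proof.* The upper bound is Lemma 1. For the lower bound, choose a prime $p$ with $\sqrt n/2\le p\le\sqrt n$, and put $K=\lfloor d/(2\sqrt n)\rfloor$. Then $8\le K\le p$.

Apply Lemma 4 with $m=n$ and $q=p$ to the first system of Example 2. The inner dimension is $Kp^2\le d\sqrt n$, and every row and column has at most $Kp\le d$ present entries. The excess is at least $p^4(K/4-1)\ge Kp^4/8=\Omega(n^{3/2}d)$. Lemma 3 completes the proof. ∎

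For $d=n$, the input has $O(n^2)$ finite entries and the output has $n^2$ positions, yet $\Theta(n^{5/2})$ tests are needed.

## 8 Application to $k$-distance matrix multiplication

For the $k$-maximum subarray problem, Takaoka [15] uses the product that lists the $k$ smallest sums at every position in non-decreasing order, and he raises the question of the dependence on $k$. We determine the number of tests for this product when $k\ge\sqrt n$. As before, the tree outputs inner indices.

**THEOREM 4** *Let $1\le k\le n$. Every randomized 5-variate tree for the $k$-distance product of two real $(n,n)$-matrices has cost $\Omega(n^{2+21/332}+kn^2)$, and $O(n^{5/2}+kn^2)$ tests suffice. Thus the complexity in this model is $\Theta(kn^2)$ for $k\ge\sqrt n$.*

*Proof.* For the upper bound, apply Lemma 1 with $g=\lceil\sqrt n\rceil$. After $O(n^{5/2})$ tests, the sums at each position form $g$ sorted lists. The $k$ smallest items of $g$ sorted lists can be selected with $O(g+k)$ comparisons [7]. Finally sort all $n^2$ selected sets by (2), with $2kn^2+O(n^2\log n)$ tests.

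The first term of the lower bound is Theorem 1, so it remains to prove $\Omega(kn^2)$ for $k\ge4$. Put $a_{ir}=(i-r)^2$ and $b_{rj}=(r-j)^2$. The forms (3) equal $-2(i-i')(r-s)$ and $-2(j-j')(r-s)$, so the pair is separated. With $z=(i+j)/2$ we have
$$a_{ir}+b_{rj}=2(r-z)^2+(i-j)^2/2.$$

Suppose $n/4+1\le i,j\le3n/4$. All integers within $k/4$ of $z$ are inner indices. There are at most $k$ of them, and their sums are smaller than all the others. At least $\lfloor k/4\rfloor$ of them exceed $z$, and each such $r$ is tied with the smaller index $2z-r$.

By Lemma 2(a), these two indices appear in opposite orders in the outputs for $X$ and $X^{(i,r,j)}$. So $\Omega(kn^2)$ of the inputs $X^\tau$ have no correct output in common with $X$. The argument in the proof of Lemma 3 now gives the bound. ∎

## 9 Concluding remarks

Sorting differences and working with their ranks cannot give near-quadratic DMM on real inputs, whatever is computed from the ranks. Some test must involve at least six entries. The bounds are unconditional, but they apply only to this model. They do not cover algorithms that compare longer sums. They also do not cover integers of $O(\log n)$ bits, since our perturbations use many scales.

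Two questions remain. For square matrices with all entries present, we have not closed the gap between the exponents $2+21/332$ and $5/2$. By Theorem 3, a polynomial improvement of the upper bound must use more than the number of entries in each row and column. We also do not know whether tests on six or seven entries allow near-quadratic cost, as tests on eight do.
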